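\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\mathbb{F}_2}

\begin{document}
\title{A short proof of the polynomial complexity of source polar codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Abbe showed that polar codes compress a binary memoryless source with side information to within $\epsilon$ of the conditional entropy at a block length $N$ polynomial in $1/\epsilon$, with error probability $2^{-N^{0.49}}$, construction time ${\rm poly}(N)$, and $O(N\log N)$ operations for encoding and decoding. We give a short self-contained proof. One induction on a tail probability replaces the rough and fine polarization stages, and the code is constructed by running the defining recursion in floating-point arithmetic, with no degradation step. The side information may be finite, or arbitrary provided that its posterior can be quantized and the resulting probabilities are available to the algorithms.
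\end{abstract}

\section{Introduction}
Polar codes were introduced by Ar\i kan for channel coding \cite{ari1} and then for source coding with side information \cite{ari2}. Their error probability is at most $2^{-N^\beta}$ for any $\beta<1/2$ and large $N$ \cite{at}; a short proof of this asymptotic statement is in \cite{tal}. Guruswami and Xia \cite{gx} showed that for symmetric channels the error probability $2^{-N^{0.49}}$ is reached at a block length polynomial in the reciprocal of the gap to capacity, by a code that can be constructed in polynomial time; see also \cite{hau}. Liu and Abbe \cite[Theorem~1]{la} carried this over to binary sources with side information. Their theorem is the subject of this note.

The proofs in \cite{gx,la} have three parts. A potential function gives rough polarization over the first levels of the recursion. A Chernoff bound over the remaining levels gives fine polarization. Finally, the degradation method of \cite{tv,phtt} keeps the alphabets small; since it has only inverse-polynomial additive accuracy, the construction must also be split into two stages. Later analyses sharpen the exponents \cite{mhu,wd} or treat general kernels through local conditions on the entropy martingale \cite{bgnrs,bgs}, and they too proceed in stages. Closest to our approach is the elementary analysis of Dumer \cite{dumer}, who follows the product of two dual parameters, each of which is squared by one of the two transforms. We take this idea from him. His fast polarization theorem cuts the levels into segments and discards a fraction $\exp(-(\log N)^{1/4})$ of the indices, which is too large to give a polynomial gap.

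Our proof rests on two observations. First, let $V$ be the geometric mean of the Bhattacharyya and total variation coefficients. Then $V$ contracts on average, and one of the two transforms always takes it to at most $2V^2$. Consequently the tail of $V$ obeys a two-term recursion, and one induction gives the polynomial gap and the small error probability together. Second, the polar recursion contains no subtraction. Floating-point arithmetic with $O(\log N)$ digits therefore computes every bit error probability within a factor of two, however small it is, and only polynomially many different numbers occur on the way. We need no lower bound on the Bhattacharyya coefficient of the `$-$' transform, no Mrs.\ Gerber's lemma, no concentration inequality and no degradation. All the polar coding facts that we use are proved below.

\section{Source Polar Code Construction and Analysis}
In this section $\mathcal{X}=\bb$, the alphabet $\mathcal{Y}$ is finite, and $N=2^n$. Logarithms are binary and $h$ is the binary entropy function. The construction algorithm is given the probabilities $P_{XY}(x,y)$ to $O(\log N)$ significant bits. Encoding and decoding are measured in arithmetic operations, as usual.

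\subsection{Transform and Decoding}
We begin by recalling the scheme of \cite{ari2}. Identify a source $S=P_{XY}$ with its \emph{table}, which lists one pair $(a,b)=(P_{XY}(0,y),P_{XY}(1,y))$ for each $y$. Given two independent copies of $(X,Y)$, let $S^-$ be the source $X_1+X_2$ with side information $(Y_1,Y_2)$, and $S^+$ the source $X_2$ with side information $(Y_1,Y_2,X_1+X_2)$. Each ordered choice of two pairs $(a,b),(a',b')$ of $S$ contributes
\begin{align}
(aa'+bb',\,ab'+ba')&\quad\text{to }S^-,\label{minus}\\
(aa',\,bb')\text{ and }(ba',\,ab')&\quad\text{to }S^+.\label{plus}
\end{align}
Put $S_0^{(0)}=S$, $S_{k+1}^{(2i)}=(S_k^{(i)})^-$ and $S_{k+1}^{(2i+1)}=(S_k^{(i)})^+$. We write $H(S)=H(X|Y)$, and $P_e(S)=\sum\min(a,b)$ for the error probability of the best guess of $X$ from $Y$.

For $x\in\bb^N$ let $x^-=(x_{2j-1}+x_{2j})_j$ and $x^+=(x_{2j})_j$. Define a bijection by $G_Nx=(G_{N/2}x^-,G_{N/2}x^+)$, with $G_1$ the identity, and let $(U_0,\dots,U_{N-1})=G_NX^N$. The bits of $X^-$ are independent copies of the source $S^-$. Knowing the first half of $U$ is the same as knowing $X^-$, and with this added side information the bits of $X^+$ are independent copies of $S^+$. By induction, $U_i$ with side information $(Y^N,U_0,\dots,U_{i-1})$ is the source $S_n^{(i)}$. The chain rule gives
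\begin{equation}\label{chain}
\sum_i H(S_n^{(i)})=NH(S).
\end{equation}

A source polar code is specified by a set $\mathcal{A}$ of indices. The encoder sends $(U_i)_{i\in\mathcal{A}}$, at rate $|\mathcal{A}|/N$. The decoder starts from the $N$ pairs belonging to $Y_1,\dots,Y_N$. It forms $N/2$ pairs by \eqref{minus} and recovers $X^-$ recursively. It then forms the $N/2$ pairs \eqref{plus} selected by $X^-$ and recovers $X^+$ recursively. At leaf $i$ it returns the received bit if $i\in\mathcal{A}$, and otherwise the bit with the larger entry. Both algorithms take $O(N\log N)$ operations. Up to the first wrong decision, each guess is the best guess for $S_n^{(i)}$, so
\begin{equation}\label{union}
\Pr[\text{decoding error}]\le\sum_{i\notin\mathcal{A}}P_e(S_n^{(i)}).
\end{equation}

\subsection{Evolution of Two Dual Coefficients}
Define the Bhattacharyya coefficient, the total variation coefficient, and their geometric mean:
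\[
Z=\sum 2\sqrt{ab},\qquad D=\sum|a-b|,\qquad V=\sqrt{ZD}.
\]
All three lie in $[0,1]$. We abbreviate $Z(S^\pm)$ to $Z^\pm$, and similarly for $D$ and $V$. The relations in the next lemma are known; see \cite{ari1,ari2} for $Z$, and \cite{st,fc} and the references therein for $D$.

\begin{lemma}\label{lem1}
Every source satisfies
\begin{gather}
1\le Z+D\le\sqrt2,\qquad 2P_e=1-D\le\min(Z,H),\label{static}\\
Z^+=Z^2,\qquad D^+\le D(2-D),\label{evp}\\
D^-=D^2,\qquad Z^-\le Z(2-Z).\label{evm}
\end{gather}
\end{lemma}
\begin{proof}
The summands are homogeneous in $(a,b)$, so we may normalize to $a+b=1$ and replace sums by expectations over $Y$. Put $z=2\sqrt{ab}$ and $d=|a-b|$. Then $z^2+d^2=1$, so $1\le z+d\le\sqrt2$. Also $1-d=2\min(a,b)\le h(a)$ by concavity of $h$. Averaging gives \eqref{static}.

By \eqref{minus} and \eqref{plus}, two pairs contribute $zz'$ to $Z^+$ and $dd'$ to $D^-$. Since $|u|+|v|=\max(|u+v|,|u-v|)$, their contribution to $D^+$ is
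\[
|aa'-bb'|+|ba'-ab'|=\max(d',d)\le d+d'-dd'.
\]
Their contribution to $Z^-$ is
\[
\sqrt{1-(dd')^2}=\sqrt{z^2+z'^2-z^2z'^2}\le z+z'-zz',
\]
because the squares of the last two expressions differ by $2zz'(1-z)(1-z')\ge0$. Average over independent $Y,Y'$.
\end{proof}

The polarization argument uses only the following two properties of $V$. The first is a contraction estimate for a product of the kind studied in \cite{dumer}, and we claim no novelty for it.

\begin{lemma}\label{lem2}
With $\lambda=\sqrt{15}/4<1$, every source satisfies
\[
V^++V^-\le2\lambda V,\qquad \min(V^+,V^-)\le2V^2.
\]
\end{lemma}
\begin{proof}
By \eqref{evp} and \eqref{evm},
\[
V^+\le V\sqrt{Z(2-D)},\qquad V^-\le V\sqrt{D(2-Z)}.
\]
Since $Z+D\le3/2$, the Cauchy--Schwarz inequality gives
\[
V^++V^-\le V\sqrt{(Z+D)(4-Z-D)}\le V\sqrt{15}/2.
\]
Since $\max(Z,D)\ge1/2$, we have $\min(Z,D)\le2V^2$. Hence $\min(V^+,V^-)\le V\sqrt{2\min(Z,D)}\le2V^2$.
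\end{proof}

\subsection{Polarization in One Stage}
Let $F_n(t)$ be the fraction of indices $i$ with $V(S_n^{(i)})>2^{-t}$. We bound it for all thresholds at once, which is what allows an induction on $n$.

\begin{proposition}\label{prop1}
Let $s>0$ and $\rho>\max\{\lambda,(1+2^{-s})/2\}$. There is a constant $C=C(s,\rho)$ such that, for every source, all $n\ge0$ and all real $t\ge1$,
\[
F_n(t)\le C\,t^s\rho^n.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem2}, the average of $V(S_n^{(i)})$ is at most $\lambda^n$. Markov's inequality gives
\begin{equation}\label{markov}
F_n(t)\le2^t\lambda^n.
\end{equation}
By the same lemma, one of $V^+,V^-$ is at most $2V^2$ and the other is at most $2V$. Therefore
\begin{equation}\label{rec}
F_{n+1}(t)\le\tfrac12F_n(t+1)+\tfrac12F_n\!\left(\tfrac{t+1}{2}\right).
\end{equation}
Choose $t_0\ge1$ with $(1+1/t_0)^s(1+2^{-s})/2\le\rho$, and put $C=2^{t_0}$. The claim is trivial for $n=0$, and it follows from \eqref{markov} whenever $t\le t_0$. For $t>t_0$, induction on $n$ and \eqref{rec} give
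\[
F_{n+1}(t)\le C\rho^n(t+1)^s\,\frac{1+2^{-s}}{2}\le C\,t^s\rho^{n+1}.\qedhere
\]
\end{proof}

\subsection{Efficient Construction using Truncation}
The table of $S_n^{(i)}$ is exponentially long, but once its entries are truncated it consists of a few pairs repeated many times. Computing these tables is a form of density evolution \cite{mt}, whose quantized version is studied in \cite{hu}, and rounding the states of a dynamic program is a standard device in approximation schemes \cite{ik}. What matters here is that the error is \emph{relative}.

\begin{proposition}\label{prop2}
Let $p$ be the smallest nonzero entry of $S$. In deterministic time polynomial in $N$, $|\mathcal{Y}|$ and $\log(1/p)$, one can compute numbers $\hat P_0,\dots,\hat P_{N-1}$ such that
\[
\hat P_i\le P_e(S_n^{(i)})\le2\hat P_i.
\]
\end{proposition}
\begin{proof}
Put $q=1-1/(4N)$. Truncating a number $x>0$ to its $n+3$ leading binary digits leaves a number in $[qx,x]$. Start from $O(n)$-digit values within this range of the entries of $S$. Apply \eqref{minus} and \eqref{plus} for $n$ levels, truncating every new entry.

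Each new entry is a sum of products of two old ones. By induction, an exact entry $x$ at level $k\le n$ and its computed value $\hat x$ satisfy
\[
x\ge\hat x\ge q^{2^{k+1}-1}x\ge q^{2N}x\ge x/2.
\]
Hence we may take $\hat P_i=\sum\min(\hat a,\hat b)$, summed over the computed table of $S_n^{(i)}$.

A nonzero exact entry is at least $p^N$. So every truncated entry is zero or an $(n+3)$-digit floating-point number in $[p^N/2,1]$, and there are only $K=O(N^2\log(2/p))$ such numbers. Store each computed table as its at most $K^2$ distinct pairs together with their multiplicities. These are integers not exceeding $(2|\mathcal{Y}|)^N$, so they have polynomially many bits. To apply \eqref{minus} or \eqref{plus}, run through all ordered choices of two stored pairs, multiply their multiplicities, and collect equal results. This takes polynomial time, and there are fewer than $2N$ tables.
\end{proof}

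We can now prove the theorem of \cite{la}, with the explicit exponent $\mu=4000$.

\begin{theorem}\label{thm1}
There is an absolute constant $c$ with the following property. For every $P_{XY}$ with $\mathcal{X}=\bb$ and $\mathcal{Y}$ finite, and every $N=2^n$, there is a source polar code of block length $N$ with
\[
\text{rate}\le H(X|Y)+cN^{-1/4000}
\]
and error probability at most $\frac14\,2^{-N^{0.49}}$. It is constructed in deterministic time polynomial in $N$, $|\mathcal{Y}|$ and $\log(1/p)$, where $p$ is the smallest nonzero value of $P_{XY}$. Encoding and decoding take $O(N\log N)$ operations. In particular, the rate is below $H(X|Y)+\epsilon$ whenever $N\ge(2c/\epsilon)^{4000}$.
\end{theorem}
\begin{proof}
Put $t=\lceil N^{0.49}\rceil+n+3$ and $\tau=2^{-t}$. Use Proposition~\ref{prop2} to compute
\[
\mathcal{A}=\{i:\hat P_i>\tau\}.
\]
By \eqref{union}, the error probability is at most $2N\tau\le\frac14\,2^{-N^{0.49}}$.

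If $i\in\mathcal{A}$, then $S_n^{(i)}$ has $Z\ge2P_e>\tau$ by \eqref{static}. If it also has $V\le\tau$, then $D=V^2/Z<\tau$, so $H>1-\tau$, again by \eqref{static}. Thus for every $i$,
\[
\mathbf{1}\{i\in\mathcal{A}\}\le H(S_n^{(i)})+\tau+\mathbf{1}\{V(S_n^{(i)})>\tau\}.
\]
Averaging over $i$ and using \eqref{chain},
\[
|\mathcal{A}|/N\le H(X|Y)+\tau+F_n(t).
\]
Apply Proposition~\ref{prop1} with $s=1/20$ and $\rho=2^{-0.495s}$. This is allowed because $\rho>0.98>\lambda$ and, by $\cosh u\le e^{u^2/2}$,
\[
\frac{1+2^{-s}}2=2^{-s/2}\cosh\frac{s\ln2}2\le2^{-s\left(\frac12-\frac{\ln2}{160}\right)}<\rho.
\]
Since $t=O(N^{0.49})$, we obtain
\[
F_n(t)\le C\,(t/N^{0.495})^{1/20}=O(N^{-1/4000}).
\]
Finally $\tau\le1/N$, and all the implied constants are absolute.
\end{proof}

\begin{remark}
The number $0.49$ can be replaced by any rational $\beta\in[0.49,1/2)$. Take $s=\log\frac{1-\beta}{\beta}$ and $\rho$ slightly larger than $(1+2^{-s})/2=1/(2-2\beta)$, which exceeds $\lambda$. The same proof then gives a gap $O(N^{-1/\mu})$ for every $\mu>1/(1-h(\beta))$, with a constant depending on $\beta$ and $\mu$. This restriction on $\mu$ is also part of the condition obtained for the erasure channel in \cite[Theorem~6]{wd}.
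\end{remark}

\begin{remark}\label{remfp}
The decoder does not need exact arithmetic. If it truncates as in Proposition~\ref{prop2}, then up to its first error it sees the computed pairs $(\hat a,\hat b)$. The exact mass of the value it rejects is at most $2\min(\hat a,\hat b)$. So the first error occurs at $i\notin\mathcal{A}$ with probability at most $2\hat P_i\le2\tau$, which is the bound used above.
\end{remark}

\section{Extension to Arbitrary Side Information}
When $\mathcal{Y}$ is infinite, as for the Gaussian sources in \cite{la}, the algorithms need some access to the source. The degradation step in \cite{la} sorts the values of $Y$ into bins according to their posterior and uses the probabilities of the bins. We assume access of the same kind. Let
\[
\pi=P_{X|Y}(1|Y),\qquad T=\lfloor N\pi\rfloor\in\{0,\dots,N\}.
\]
The algorithms are given $P_{XT}$ to $O(\log N)$ binary places, and evaluating $T$ from $Y$ counts as one operation.

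\begin{theorem}\label{thm2}
There is an absolute constant $a_0$ such that, for every $P_{XY}$ with $\mathcal{X}=\bb$, all $0<\epsilon<1/2$ and all powers of two $N\ge a_0(1/\epsilon)^{4000}$, there is a source polar code of block length $N$, rate below $H(X|Y)+\epsilon$ and error probability at most $2^{-N^{0.49}}$. With the access just described, it is constructed in deterministic time ${\rm poly}(N)$, and encoding and decoding take $O(N\log N)$ operations.
\end{theorem}
\begin{proof}
Let $N\ge2$. Let $Q$ be the mixture of $P_{XT}$, with weight $1-1/N$, and the uniform distribution on $\bb\times\{0,\dots,N\}$, with weight $1/N$. Use the code of Theorem~\ref{thm1} for $Q$, and give its decoder $T^N$ as side information. All entries of $Q$ are at least $1/(4N^2)$. Hence the given precision suffices, for the decoder as well by Remark~\ref{remfp}, and the construction takes time ${\rm poly}(N)$.

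Since $Q^N\ge(1-1/N)^NP_{XT}^N\ge\frac14P_{XT}^N$ pointwise, the error probability under the true source is at most $2^{-N^{0.49}}$.

For the rate, note that $P_{X|T}(1|T)=\mathbb{E}[\pi|T]$ is within $1/N$ of $\pi$. As $|h(u)-h(v)|\le h(|u-v|)$, this gives $H(X|T)\le H(X|Y)+h(1/N)$. Revealing which component of the mixture was drawn lowers the conditional entropy by at most $h(1/N)$. Therefore
\[
H(Q)\le H(X|Y)+2h(1/N)+1/N.
\]
The rate is thus at most $H(X|Y)+c'N^{-1/4000}$ for an absolute constant $c'\ge1$, and $a_0=(2c')^{4000}$ suffices.
\end{proof}

\section{Application to Non-binary Alphabets}
The layer-by-layer reduction of \cite{la} applies unchanged.

\begin{corollary}
Fix $P_{XY}$ with $\mathcal{X}=\bb^m$ and $\mathcal{Y}$ finite, and let $c$ be as in Theorem~\ref{thm1}. For every $\epsilon>0$ and every power of two $N\ge(2c/\epsilon)^{4000}$, there is a code of rate below $H(X|Y)+m\epsilon$ and error probability at most $m2^{-N^{0.49}}$. It is constructed in time ${\rm poly}(N)$, and encoding and decoding take $O(mN\log N)$ operations.
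\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm1} to the $j$th coordinate of $X$, with $Y$ and the first $j-1$ coordinates as side information, and decode the coordinates in order. The chain rule bounds the rate. A union bound over the first wrongly decoded coordinate bounds the error probability.
\end{proof}
Each coordinate is encoded separately, so this is also a Slepian--Wolf code for $m$ users, operating near a corner point of the rate region.

\section{Conclusion and Future Work}
The polynomial gap to entropy and the error probability $2^{-N^{0.49}}$ both follow from the recursion \eqref{rec}, and the efficient construction follows from the absence of cancellation in \eqref{minus} and \eqref{plus}. We have aimed only at a short proof. The constant $c$ and the degree of the construction time are large, and degradation \cite{tv} remains the better method in practice. It would be interesting to know whether an analogue of Lemma~\ref{lem2} gives an equally short proof for prime alphabets and larger kernels, where polynomial gaps are known by other means \cite{bgnrs,bgs}.

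\begin{thebibliography}{99}
\bibitem{ari1} E. Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.
\bibitem{ari2} E. Ar\i kan, ``Source polarization,'' in \emph{Proc. ISIT}, 2010.
\bibitem{at} E. Ar\i kan and E. Telatar, ``On the rate of channel polarization,'' in \emph{Proc. ISIT}, 2009.
\bibitem{tal} I. Tal, ``A simple proof of fast polarization,'' arXiv:1704.07179.
\bibitem{gx} V. Guruswami and P. Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' arXiv:1304.4321.
\bibitem{hau} S. H. Hassani, K. Alishahi, and R. Urbanke, ``Finite-length scaling for polar codes,'' arXiv:1304.4778.
\bibitem{la} J. Liu and E. Abbe, ``Polynomial complexity of polar codes for non-binary alphabets, key agreement and Slepian-Wolf coding,'' arXiv:1405.0776.
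\bibitem{tv} I. Tal and A. Vardy, ``How to construct polar codes,'' arXiv:1105.6164.
\bibitem{phtt} R. Pedarsani, S. H. Hassani, I. Tal, and E. Telatar, ``On the construction of polar codes,'' arXiv:1209.4444.
\bibitem{mhu} M. Mondelli, S. H. Hassani, and R. Urbanke, ``Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors,'' arXiv:1501.02444.
\bibitem{wd} H.-P. Wang and I. Duursma, ``Polar code moderate deviation: Recovering the scaling exponent,'' arXiv:1806.02405.
\bibitem{bgnrs} J. B\l asiok, V. Guruswami, P. Nakkiran, A. Rudra, and M. Sudan, ``General strong polarization,'' arXiv:1802.02718.
\bibitem{bgs} J. B\l asiok, V. Guruswami, and M. Sudan, ``Polar codes with exponentially small error at finite block length,'' arXiv:1810.04298.
\bibitem{dumer} I. Dumer, ``An elementary description of polarization process,'' arXiv:1706.06764.
\bibitem{st} B. Shuval and I. Tal, ``Fast polarization for processes with memory,'' arXiv:1710.02849.
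\bibitem{fc} ``Polar codes for probabilistic function correction,'' arXiv:2612.20430.
\bibitem{mt} R. Mori and T. Tanaka, ``Performance and construction of polar codes on symmetric binary-input memoryless channels,'' arXiv:0901.2207.
\bibitem{hu} S. H. Hassani and R. Urbanke, ``Polar codes: Robustness of the successive cancellation decoder with respect to quantization,'' arXiv:1209.4612.
\bibitem{ik} O. H. Ibarra and C. E. Kim, ``Fast approximation algorithms for the knapsack and sum of subset problems,'' \emph{J. ACM}, vol.~22, no.~4, 1975.
\end{thebibliography}
\end{document}
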